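\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1_+}
\newcommand{\Mi}{M_k^{\inf}}
\newcommand{\Ms}{M_k^{\sup}}

\title{Plateaus of the minimal time function for the heat equation with multiple impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimal time $t^*(M)$ needed to steer the Dirichlet heat equation into a ball centered at the origin by impulses of norm at most $M$, applied at prescribed instants. Xin and Yan proved that $t^*$ is continuous and gave an example in which it is constant on an interval. We prove that every impulse instant strictly between the first one and the uncontrolled arrival time produces such a plateau, and that $t^*$ is Lipschitz, with a corner at the right end of each of these plateaus. We then find the exact asymptotics of $t^*$ at a small distance $\delta$ to the left of a plateau, provided that the corresponding control region has a compact $C^2$ interface on which the incoming optimal state is not identically zero. The graph leaves the plateau like $\delta^2$ if the last impulse is too weak to erase the state on its region, and like $\delta^2/\ln(1/\delta)$ otherwise, with explicit constants. Finally, for equally spaced impulses on a fixed region, with bounds proportional to the spacing, we compute the limiting density of the plateaus as the spacing tends to zero.
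\end{abstract}

\section{Introduction}

For the heat equation with controls distributed in time, the link between minimal time and minimal norm problems is well established \cite{QW,WZ}. Problems with one impulse were treated in \cite{DWZ,W}, and problems with several impulses in \cite{HY,XY}. Xin and Yan \cite{XY} found that with several impulses a larger control bound need not give a shorter optimal time, so that the graph of the minimal time function can have plateaus. Their theorems allow each plateau to be a single point, and they obtain one of positive length in an example where the controls act on the whole domain. We determine when plateaus occur, how the graph meets them, and how much room they occupy when the impulses are frequent.

\subsection{Formulation of the Problem}

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set of class $C^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $S(t)=e^{t\Delta}$ for the Dirichlet heat semigroup, and $\lambda_1$ for the first eigenvalue of $-\Delta$. Let $0<\tau_1<\tau_2<\cdots$ tend to infinity. Let $\omega_k\subset\Omega$ be measurable sets of positive measure, with characteristic functions $\chi_k$. The controlled system is
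\begin{equation}\label{eq}
\begin{cases}
\partial_ty-\Delta y=0&\text{in }\Omega\times\big((0,\infty)\setminus\{\tau_k\}_{k\ge1}\big),\\
y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(\tau_k)=y(\tau_k^-)+\chi_ku_k&\text{for }k\ge1,\\
y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Only $\chi_ku_k$ enters \eqref{eq}, so we always take $u_k=\chi_ku_k$. The solution is denoted by $y(\cdot;y_0,u)$. Put $\|u\|_\infty=\sup_k\|u_k\|$ and $\mathcal U_M=\{u:\|u\|_\infty\le M\}$.

Fix $0<r<\|y_0\|$ and define $\gamma$ by $\|S(\gamma)y_0\|=r$. As in \cite{XY}, we assume $\tau_1<\gamma$. For $M\ge0$ and $T\in[\tau_1,\gamma]$, consider
\begin{align*}
({\rm TP})_M\qquad&t^*(M):=\inf\{t:\ \|y(t;y_0,u)\|\le r\text{ for some }u\in\mathcal U_M\},\\
({\rm NP})_T\qquad&N^*(T):=\inf\{\|u\|_\infty:\ \|y(T;y_0,u)\|\le r\}.
\end{align*}
An optimal control is one that attains the infimum and has no nonzero impulse after the final time.

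Set $\widehat M:=N^*(\tau_1)\in(0,+\infty]$. Conditions (C1) and (C2) of \cite{XY} are the cases $\widehat M=+\infty$ and $\widehat M<+\infty$, and we allow both. For $M\ge\widehat M$ one has $t^*(M)=\tau_1$. Finally, let
\[
K:=\{k\ge2:\ \tau_k<\gamma\},
\]
and for $k\in K$ let $\Mi$ and $\Ms$ be the infimum and the supremum of $\{M\ge0:t^*(M)=\tau_k\}$.

\subsection{Main Results}

Under (C1) and for open $\omega_k$, Theorems 1.1 and 1.2 of \cite{XY} show that $t^*(N^*(T))=T$, and that $t^*$ is continuous, constant on each $[\Mi,\Ms]$ and strictly decreasing elsewhere. Our first theorem strengthens this description without any additional assumption.

\begin{theorem}\label{A}
\begin{itemize}
\item[(1)] For every $k\in K$,
\[
0<\Mi=N^*(\tau_k)<\lim_{T\uparrow\tau_k}N^*(T)=\Ms<\widehat M,
\]
and $t^*(M)=\tau_k$ if and only if $M\in[\Mi,\Ms]$.
\item[(2)] Let $0\le M<\widehat M$. The problems $({\rm TP})_M$ and $({\rm NP})_{t^*(M)}$ have the same optimal controls if and only if $M\notin\bigcup_{k\in K}(\Mi,\Ms]$.
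\item[(3)] The function $t^*$ is Lipschitz on $[0,\infty)$. It is $C^1$ on $[0,\widehat M)\setminus\bigcup_{k\in K}[\Mi,\Ms]$, where
\begin{equation}\label{der}
(t^*)'(M)=-\frac1{\|\nabla z\|^2}\sum_{\tau_j<t^*(M)}\|\chi_jS(t^*(M)-\tau_j)z\|<0
\end{equation}
and $z$ is the optimal final state. At each $\Ms$ its right derivative exists and is negative.
\end{itemize}
\end{theorem}

The left end of a plateau is more delicate. Fix $k\in K$. By Lemma \ref{last}, $({\rm NP})_{\tau_k}$ has exactly one optimal control $u^*$. Put
\begin{equation}\label{data}
\begin{gathered}
p:=y(\tau_k^-;y_0,u^*),\qquad \zeta:=y(\tau_k;y_0,u^*),\\
b:=\|\chi_kp\|,\qquad \sigma:=\sum_{j=1}^k\|\chi_jS(\tau_k-\tau_j)\zeta\|.
\end{gathered}
\end{equation}
Both $b$ and $\sigma$ are positive, and $b$ is the norm of the impulse that would erase the state on $\omega_k$. The function $p$ is real analytic. Its nodal domains are the connected components of $\{p\ne0\}$. For exact asymptotics we use the following condition.
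\begin{itemize}
\item[(H)] The set $\omega_k$ is open, $\Gamma:=\Omega\cap\partial\omega_k$ is a nonempty compact $C^2$ hypersurface (a finite set if $n=1$), and $\omega_k$ lies locally on one side of $\Gamma$.
\end{itemize}
Under (H), and for $c>0$, define
\begin{equation}\label{ell}
P:=\int_\Gamma p^2\,d\mathcal H^{n-1},\qquad
\ell(c):=\frac1\pi\int_0^\infty\ln\Big(\frac{1+c}{1+ce^{-2\xi^2}}\Big)\frac{d\xi}{\xi^2}.
\end{equation}

\begin{theorem}\label{B}
Let $k\in K$ and $M=\Mi$.
\begin{itemize}
\item[(1)] Suppose that $\omega_k$ is not, up to a null set, a union of nodal domains of $p$. Then $t^*$ is $C^1$ near $M$, and $t^*(M-\delta)-\tau_k=O(\delta^2)$ as $\delta\downarrow0$.
\item[(2)] Suppose that (H) holds and $P>0$. Then, as $\delta\downarrow0$,
\begin{equation}\label{law}
t^*(M-\delta)-\tau_k\sim\frac{\sigma^2}{P^2}\times
\begin{cases}
\dfrac{4b^2}{M^2\,\ell\big(\frac M{b-M}\big)^2}\;\delta^2&\text{if }b>M,\\[3ex]
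\pi^2\,\dfrac{\delta^2}{\ln(1/\delta)}&\text{if }b=M,\\[2.5ex]
\dfrac{\pi^2}2\,\dfrac{\delta^2}{\ln(1/\delta)}&\text{if }b<M.
\end{cases}
\end{equation}
\item[(3)] Suppose that (H) holds and $P=0$. Then
\[
\liminf_{\delta\downarrow0}\frac{t^*(M-\delta)-\tau_k}{\delta}>0.
\]
\end{itemize}
In particular, under (H), $t^*$ is differentiable at $\Mi$ if and only if $P>0$.
\end{theorem}

We add three comments on these results.
\begin{itemize}
\item All three cases of \eqref{law} occur (Remark \ref{occur}). For any choice of the other data, $b<M$ as soon as $\omega_k$ has small measure, and then $\|u_k^*\|<M$ (Proposition \ref{regimes}). The bang-bang assertions in Corollaries 2.4 and 4.3 of \cite{XY} therefore fail for the last impulse. Unique continuation cannot be applied to the adjoint state at the final time. This does not affect Theorems 1.1 and 1.2 of \cite{XY}, and our proofs use no result of that paper.
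\item For one impulse, continuity of the minimal time is due to Duan, Wang and Zhang \cite{DWZ}. For distributed controls, Qin and Wang \cite{QW} proved that the minimal norm function is locally Lipschitz. The identities for $\Mi$ and $\Ms$ in Theorem \ref{A}(1), and the ``if'' part of (2), are contained in \cite{XY}. We recover them along the way. Studying minimal time through the derivative of a minimal distance function is an idea of Bonifacius and Kunisch \cite{BK}, and our dual functional is of the kind used in \cite{FPZ}.
\item The source of \eqref{law} is the jump of $\zeta$ across $\Gamma$. A fixed function with a jump loses energy of order $\sqrt s$ in time $s$ under the heat flow; see \cite{MPPP}. Here the control is optimized again for each $s$. This changes the constant when $b>M$ and the order when $b\le M$. We find the optimal boundary layer by the classical Wiener--Hopf factorization \cite{K}.
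\end{itemize}

Our last result concerns frequent impulses. Let $\tau_j=jh$ and $\omega_j=\omega$ for all $j$, and write $\chi$ for the characteristic function of $\omega$. Put
\[
t_h(m):=t^*(hm),\qquad \Pi_h:=\bigcup_{k\in K}\big[\Mi/h,\ \Ms/h\big].
\]
Let $t_0(m)$ be the minimal time for the distributed system $\partial_ty-\Delta y=\chi v$ with $\|v(t)\|\le m$ a.e., the boundary condition, initial state and target being unchanged. Its optimal final state $z^m$ is unique (see Section 5). Define
\[
\theta(m):=\frac{m\|\chi z^m\|}{m\|\chi z^m\|+\|\nabla z^m\|^2}.
\]

\begin{theorem}\label{C}
In this setting, $\theta:[0,\infty)\to[0,1)$ is continuous, and it is positive for all small $m>0$. For $0\le m_1<m_2<\infty$,
\begin{equation}\label{dens}
\lim_{h\to0}\big|\Pi_h\cap[m_1,m_2]\big|=\int_{m_1}^{m_2}\theta(m)\,dm.
\end{equation}
Moreover, $t_h\to t_0$ locally uniformly on $[0,\infty)$, whereas
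\[
\liminf_{h\to0}\int_0^{m_2}|t_h'-t_0'|\,dm>0\quad\text{for every }m_2>0.
\]
\end{theorem}

Thus the density of the plateaus is the share of the final rate of energy loss that is due to the control. Impulse approximation of a linear quadratic problem was studied in \cite{TWZ}, and sampled-data approximation of the minimal time in \cite{WYZ}. Theorem \ref{C} shows that impulses approximate the minimal time but not its derivative with respect to the bound.

Section 2 treats an auxiliary minimal distance problem. Theorems \ref{A}, \ref{B} and \ref{C} are proved in Sections 3, 4 and 5. The Appendix contains the Wiener--Hopf computation.

\section{Fundamental properties of the minimal distance problem}

For $t>0$, the operator $S(t)$ is bounded from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$ \cite{D}. It is injective, and solutions of the heat equation are real analytic in the space variable. Since $\Omega$ is connected, it follows that
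\begin{equation}\label{UC}
S(t)\varphi\ne0\ \text{ a.e. in }\Omega\qquad\text{whenever }t>0\text{ and }\varphi\ne0.
\end{equation}

For $k\ge1$, $T\ge\tau_k$ and $M\ge0$, we keep only the first $k$ impulses and set
\[
Y_k(T;u):=S(T)y_0+\sum_{j=1}^kS(T-\tau_j)u_j,\qquad
\mathcal A_k(T,M):=\{Y_k(T;u):u\in\mathcal U_M\}.
\]
This set is convex and weakly compact. Let $z_k(T,M)$ be its element of least norm, and let $V_k(T,M):=\frac12\|z_k(T,M)\|^2$. Define also
\begin{align*}
\Sigma_k(T,\varphi)&:=\sum_{j=1}^k\|\chi_jS(T-\tau_j)\varphi\|,\\
J_k(T,M;\varphi)&:=\langle S(T)y_0,\varphi\rangle-M\Sigma_k(T,\varphi)-\tfrac12\|\varphi\|^2.
\end{align*}

\begin{lemma}\label{dual}
Write $z=z_k(T,M)$.
\begin{itemize}
\item[(i)] One has $J_k(T,M;z)=V_k(T,M)$ and
\begin{equation}\label{gap}
\tfrac12\|\varphi-z\|^2\le V_k(T,M)-J_k(T,M;\varphi)\quad\text{for all }\varphi\in L^2(\Omega).
\end{equation}
\item[(ii)] If $u\in\mathcal U_M$ and $Y_k(T;u)=z$, then
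\[
u_j=-M\frac{\chi_jS(T-\tau_j)z}{\|\chi_jS(T-\tau_j)z\|}
\]
for each $j\le k$ for which the denominator is nonzero.
\item[(iii)] The map $z_k$ is continuous from $[\tau_k,\infty)\times[0,\infty)$ to $L^2(\Omega)$. On $\{T>\tau_k\}$ it is continuous with values in $H_0^1(\Omega)$.
\item[(iv)] $\partial_MV_k=-\Sigma_k(T,z)$ for $T\ge\tau_k$, and $\partial_TV_k=-\|\nabla z\|^2$ for $T>\tau_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Minimizing over each $u_j$ separately gives
\[
J_k(T,M;\varphi)=\min_{y\in\mathcal A_k(T,M)}\langle y,\varphi\rangle-\tfrac12\|\varphi\|^2.
\]
The choice $y=z$ yields \eqref{gap}. When $\varphi=z$, this choice is a minimizer by the projection theorem. This gives the rest of (i), and also (ii).

Write $z=Y_k(T;Mv)$ with $v\in\mathcal U_1$. By \eqref{gap},
\[
\tfrac12\|z-z_k(T',M')\|^2\le\tfrac12\|Y_k(T';M'v)\|^2-J_k(T',M';z),
\]
and the right side tends to $0$ as $(T',M')\to(T,M)$. On $\{T>\tau_k\}$ the map $z_k$ is locally bounded in $H^2\cap H_0^1$, so interpolation completes (iii).

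By (i), $V_k(T,M')\ge V_k(T,M)-(M'-M)\Sigma_k(T,z)$. Exchanging $M$ and $M'$ and using (iii) gives the first formula in (iv). On compact subsets of $(\tau_k,\infty)$, the function $t\mapsto\frac12\|Y_k(t;u)\|^2$ has derivative $-\|\nabla Y_k\|^2$, and its second derivative is bounded uniformly for $u\in\mathcal U_M$. Hence
\[
V_k(T',M)\le V_k(T,M)-(T'-T)\|\nabla z\|^2+C|T'-T|^2.
\]
Exchanging $T$ and $T'$ and using (iii) gives the second formula.
\end{proof}

When $\tau_k<\gamma$, define
\[
N_k(T):=\inf\{M\ge0:V_k(T,M)\le r^2/2\},\qquad T\in[\tau_k,\gamma].
\]

\begin{lemma}\label{branch}
The function $N_k:[\tau_k,\gamma]\to[0,+\infty]$ is continuous and strictly decreasing, with $N_k(\gamma)=0$. If $T>\tau_1$, then $N_k(T)$ is finite and is the only solution $M$ of $V_k(T,M)=r^2/2$. On $(\tau_k,\gamma]$ the function $N_k$ is $C^1$, and
\begin{equation}\label{Nder}
N_k'(T)=-\frac{\|\nabla z\|^2}{\Sigma_k(T,z)},\qquad z=z_k(T,N_k(T)).
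\end{equation}
\end{lemma}

\begin{proof}
Let $T>\tau_1$. By \eqref{UC}, $S(T-\tau_1)\chi_1$ has dense range, so $V_k(T,M)\to0$ as $M\to\infty$. Also $V_k(T,0)\ge r^2/2$, with equality only for $T=\gamma$. By \eqref{UC} and Lemma \ref{dual}(iv), $\partial_MV_k<0$ wherever $V_k>0$. Thus $V_k(T,M)=r^2/2$ has exactly one solution, and this solution is continuous in $T$. Implicit differentiation gives \eqref{Nder}, and hence strict monotonicity.

It remains to consider $N_1$ at $\tau_1$. Let $L=\lim_{T\downarrow\tau_1}N_1(T)$. Since $V_1$ is nonincreasing in $T$, we have $L\le N_1(\tau_1)$. If $L<\infty$, continuity gives $V_1(\tau_1,L)=r^2/2$, so $N_1(\tau_1)\le L$.
\end{proof}

\section{Plateaus and the equivalence of the two problems}

\subsection{Proof of Theorem \ref{A}}

The definitions give $N^*(T)=N_k(T)$ for $\tau_k\le T<\min\{\tau_{k+1},\gamma\}$. They also give $N^*(\gamma)=0$ and
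\begin{equation}\label{inv}
t^*(M)=\inf\{T\in[\tau_1,\gamma]:N^*(T)\le M\}.
\end{equation}

{\it Step 1. Assertion (1).} Let $k\in K$, $M=N_{k-1}(\tau_k)>0$ and $w=z_{k-1}(\tau_k,M)$. The function $w$ has norm $r$ and lies in the range of $S(\tau_k-\tau_{k-1})$. Hence $\chi_kw\ne0$ by \eqref{UC}. For small $\varepsilon>0$, the state $w-\varepsilon\chi_kw$ belongs to $\mathcal A_k(\tau_k,M)$ and has norm less than $r$. Therefore
\[
0<N_k(\tau_k)<N_{k-1}(\tau_k).
\]
With Lemma \ref{branch}, this shows that $N^*$ is strictly decreasing and right continuous, and that it jumps exactly at the $\tau_k$ with $k\in K$. By \eqref{inv}, $t^*$ equals $\tau_k$ exactly on $[N_k(\tau_k),N_{k-1}(\tau_k)]$. This proves (1). It also shows that $t^*$ is continuous, and that on each remaining interval of $[0,\widehat M)$ it is the inverse of one of the functions $N_k$.

{\it Step 2. Assertion (2).} If $M\notin\bigcup_{k\in K}(\Mi,\Ms]$, then $N^*(t^*(M))=M$ by Step 1. In both problems the optimal controls are then the elements of $\mathcal U_M$ that reach the target at time $t^*(M)$ and vanish afterwards.

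If $\Mi<M\le\Ms$, then $\|z_k(\tau_k,M)\|<r$. A control in $\mathcal U_M$ that produces this state and vanishes after $\tau_k$ is time optimal. It does not belong to $\mathcal U_{\Mi}$, because $V_k(\tau_k,\Mi)=r^2/2$. So it is not norm optimal.

{\it Step 3. Assertion (3).} Formula \eqref{der} follows from \eqref{Nder}. Since $\Sigma_k(T,z)\le kr$ and $\|\nabla z\|^2\ge\lambda_1r^2$, the derivative is bounded on each of the finitely many intervals above. Hence $t^*$ is Lipschitz. Its right derivative at $\Ms$ is $1/N_{k-1}'(\tau_k)<0$. \qed

\subsection{The last impulse of the minimal norm control}

\begin{lemma}\label{last}
Let $k\in K$ and $M=\Mi$. Then $({\rm NP})_{\tau_k}$ has a unique optimal control $u^*$. With the notation \eqref{data} and $B_j:=\chi_jS(\tau_k-\tau_j)$, one has $\zeta=z_k(\tau_k,M)$, $b>0$, $\sigma>0$ and
\begin{equation}\label{ustar}
u_j^*=-M\frac{B_j\zeta}{\|B_j\zeta\|}\quad(j<k),\qquad
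u_k^*=-\beta_*\chi_kp,\quad\beta_*:=\min\{1,M/b\}.
\end{equation}
The function $p$ is real analytic and belongs to $H^2\cap H_0^1\cap L^\infty$.
\end{lemma}

\begin{proof}
The only point of $\mathcal A_k(\tau_k,M)$ in the target is $z_k(\tau_k,M)$, which has norm $r$. Lemma \ref{dual}(ii) and \eqref{UC} determine $u_j^*$ for $j<k$ and show that $\sigma>0$. So $p$ is determined. It lies in the range of $S(\tau_k-\tau_{k-1})$, and $\|p\|\ge r$ because $p\in\mathcal A_k(\tau_k,M)$. This gives its regularity and $b>0$. Finally, $u_k^*$ minimizes $\|p+u\|$ over all $u=\chi_ku$ with $\|u\|\le M$, which gives the last formula.
\end{proof}

\begin{proposition}\label{regimes}
Let $k\in K$, and fix all data except $\omega_k$. If $|\omega_k|$ is small enough, then $\|u_k^*\|=b<\Mi$. If $|\Omega\setminus\omega_k|$ is small enough, then $b>\Mi$. The difference $b-\Mi$ depends continuously on $\chi_k\in L^1(\Omega)$.
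\end{proposition}

\begin{proof}
The triangle inequality and Theorem \ref{A}(1) give
\[
0<(\|S(\tau_k)y_0\|-r)/k\le\Mi\le N_{k-1}(\tau_k).
\]
Neither bound depends on $\omega_k$. Consequently $\|p\|_{L^\infty}\le C$ with $C$ independent of $\omega_k$, and $b\le C|\omega_k|^{1/2}$. This proves the first claim. If $b\le\Mi$, then $\zeta=(1-\chi_k)p$, so $r\le C|\Omega\setminus\omega_k|^{1/2}$. This proves the second.

Convergence of characteristic functions in $L^1$ implies strong convergence of the multiplication operators. The proof of Lemma \ref{dual}(iii), with the last impulse restricted to the new region, shows that $z_k(\tau_k,M)$ is jointly continuous in $(M,\chi_k)$. Strict monotonicity in $M$ makes $\Mi$ continuous in $\chi_k$. The same follows for $\zeta$ and, by \eqref{ustar}, for $p$ and $b$.
\end{proof}

\section{Analytical properties of the minimal time function at the left end of a plateau}

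In this section $k\in K$, $M=\Mi$ and $\chi=\chi_k$. The number $s>0$ is small, and $S$ stands for $S(s)$. Constants do not depend on $s$. Remainders in identities between functions on $\Omega$ are measured in $L^2(\Omega)$. For instance, $Sp=p+O(s)$.

\subsection{Some properties of the minimal distance}

Set
\[
D(s):=\frac{r^2}2-V_k(\tau_k+s,M).
\]
We have $V_k(\tau_k+s,N^*(\tau_k+s))=r^2/2$, and $N^*(\tau_k+s)\to M$ as $s\downarrow0$. The mean value theorem in the second variable and Lemma \ref{dual}(iii)--(iv) give
\begin{equation}\label{red}
D(s)=(\sigma+o(1))\big(M-N^*(\tau_k+s)\big).
\end{equation}
It is therefore enough to estimate $D(s)$. The next lemma removes the first $k-1$ impulses from the dual problem. We shall use the inequality
\begin{equation}\label{norm}
\|f\|\le\frac{\langle f,g\rangle}{\|g\|}+\frac{\|f-g\|^2}{2\|g\|}\qquad(g\ne0),
\end{equation}
which is equivalent to $(\|f\|-\|g\|)^2\ge0$.

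\begin{lemma}\label{lower}
For $\|\varphi\|\le r+1$,
\[
V_k(\tau_k+s,M)\ge\langle p,\varphi\rangle-\tfrac12\|\varphi\|^2-M\|\chi S\varphi\|-C\big(s+\|\varphi-\zeta\|_{L^1}^2\big).
\]
\end{lemma}

\begin{proof}
For $j<k$, \eqref{norm} and \eqref{ustar} give
\[
-M\|B_jS\varphi\|\ge\langle u_j^*,B_jS\varphi\rangle-C\|B_j(S\varphi-\zeta)\|^2.
\]
By the smoothing property of $S(\tau_k-\tau_j)$,
\[
\|B_j(S\varphi-\zeta)\|\le\|B_jS(\varphi-\zeta)\|+\|B_j(S-I)\zeta\|\le C\|\varphi-\zeta\|_{L^1}+Cs.
\]
Insert these bounds in $V_k(\tau_k+s,M)\ge J_k(\tau_k+s,M;\varphi)$. The linear terms add up to $\langle p,S\varphi\rangle=\langle p,\varphi\rangle+O(s)$.
\end{proof}

\subsection{The boundary layer}

We begin on the real line. Denote the inner product and norm of $L^2(\mathbb R)$ by $(\cdot,\cdot)$ and $|\cdot|_2$. Let $G_t$ be the heat semigroup on $\mathbb R$, let $G=G_1$, and let $\one$ be the characteristic function of $(0,\infty)$. The function $E:=G\one-\one$ has Gaussian decay, and
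\begin{equation}\label{Eint}
\int_0^\infty E\,dx=-\frac1{\sqrt\pi}.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{WH}
Let $c>0$ and $\beta=c/(1+c)$. There are $W,\Phi\in L^1(\mathbb R)\cap L^2(\mathbb R)$ such that
\begin{equation}\label{WHeq}
\Phi=GW-\beta E,\qquad \one\,(G\Phi-\beta E)=-W/c.
\end{equation}
In particular $W=0$ on $(-\infty,0)$. With $\mathcal E:=|\Phi|_2^2+|W|_2^2/c$, they satisfy
\begin{equation}\label{WHid}
\beta(E,W)-\frac{\mathcal E}2=\beta(E,\Phi)+\frac{\mathcal E}2=\frac{\beta\ell(c)}2-\frac{\beta^2}{\sqrt\pi}
\end{equation}
and, for an absolute constant $C$,
\begin{equation}\label{WHbd}
\mathcal E\le C(1+\ell(c)),\qquad|W|_2^2\le C(1+c).
\end{equation}
Moreover, $\ell(c)\sim\frac{2\sqrt2}\pi\sqrt{\ln c}$ as $c\to\infty$.
\end{lemma}

Now assume (H). Let $d$ be the signed distance to $\Gamma$, positive in $\omega_k$. For small $\rho_0>0$, the set $U=\{|d|<\rho_0\}$ is relatively compact in $\Omega$, $d\in C^2(\overline U)$, and $|\nabla d|=1$ in $U$ \cite[Section 14.6]{GT}. Fix $\eta\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\eta=1$ near $0$. For a function $F$ on $\mathbb R$, set
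\[
q:=\eta(s^{-1/8}d)\,p,\qquad \T F:=q\,F(d/\sqrt s),\qquad e_s:=(S-I)(\chi p).
\]

\begin{lemma}\label{layer}
Assume (H). Uniformly for $F\in L^2(\mathbb R)$ and small $s$,
\begin{gather}
\|\T F\|^2\le\sqrt s\,(P+Cs^{1/8})|F|_2^2,\qquad\|\T F\|_{L^1}\le Cs^{5/16}|F|_2,\label{L1}\\
S\T F=\T GF+O(s^{5/8}|F|_2),\qquad e_s=\T E+O(s^{5/8}),\label{L2}\\
\langle e_s,\T F\rangle=\sqrt s\,P\,(E,F)+O(s^{7/8}|F|_2),\label{L3}\\
\langle e_s,\chi p\rangle=-P\sqrt{s/\pi}+O(s^{5/8}).\label{L4}
\end{gather}
\end{lemma}

\begin{proof}
Let $A(\rho)=\int_{\{d=\rho\}}p^2\,d\mathcal H^{n-1}$. Normal coordinates show that $A(\rho)=P+O(|\rho|)$. The coarea formula gives
\begin{equation}\label{coarea}
\langle\T F_1,\T F_2\rangle=\sqrt s\int_{\mathbb R}F_1(x)F_2(x)\,\eta(s^{3/8}x)^2A(\sqrt s\,x)\,dx.
\end{equation}
This yields the first estimate in \eqref{L1}. The second follows by the Cauchy--Schwarz inequality, since the support of $q$ has measure $O(s^{1/8})$.

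For \eqref{L2}, let either $|F|_2=1$ or $F=\one$. Put $F_t=G_{t/s}F$ and $X(t)=\T F_t$ for $0\le t\le s$. The map $X$ is continuous in $L^2(\Omega)$, and $X(t)\in C_c^2(\Omega)$ for $t>0$. Since $|\nabla d|=1$,
\[
(\partial_t-\Delta)X=-(\Delta q)F_t(d/\sqrt s)-s^{-1/2}(2\nabla q\cdot\nabla d+q\Delta d)F_t'(d/\sqrt s).
\]
Here $|\nabla q|\le Cs^{-1/8}$ and $|\Delta q|\le Cs^{-1/4}$. Moreover,
\[
\|F_t(d/\sqrt s)\|_{L^2(U)}\le C,\qquad
\|F_t'(d/\sqrt s)\|_{L^2(U)}\le Cs^{1/4}(s/t)^{1/2}.
\]
By Duhamel's formula,
\[
\|X(s)-SX(0)\|\le C\int_0^s\big(s^{-1/4}+s^{-3/8}(s/t)^{1/2}\big)\,dt\le Cs^{5/8}.
\]
This proves the first part of \eqref{L2}. For $F=\one$ it gives $(S-I)(\chi q)=\T E+O(s^{5/8})$. The function $\chi(p-q)$ vanishes near $\Gamma$ and belongs to $H^2\cap H_0^1$, and its Laplacian is $O(s^{-1/4})$. Hence $(S-I)(\chi(p-q))=O(s^{3/4})$, which completes \eqref{L2}.

Finally, $|\eta(s^{3/8}x)^iA(\sqrt s\,x)-P|\le Cs^{3/8}|x|$ for $i=1,2$. Replace $e_s$ by $\T E$ using \eqref{L2}. Then \eqref{L3} follows from \eqref{L1}, \eqref{coarea} and the decay of $E$. Likewise, \eqref{L4} follows from \eqref{Eint} and
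\[
\langle\T E,\chi p\rangle=\sqrt s\int_0^\infty E(x)\,\eta(s^{3/8}x)A(\sqrt s\,x)\,dx.\qedhere
\]
\end{proof}

\begin{proposition}\label{drop}
Assume (H) and $P>0$, and write $\Lambda=\ln(1/s)$. As $s\downarrow0$,
\[
D(s)\sim P\times\begin{cases}
\frac M{2b}\,\ell\big(\frac M{b-M}\big)\sqrt s&\text{if }b>M,\\[1ex]
\frac1{\pi\sqrt2}\sqrt{s\Lambda}&\text{if }b=M,\\[1ex]
\frac1\pi\sqrt{s\Lambda}&\text{if }b<M.
\end{cases}
\]
\end{proposition}

\begin{proof}
We replace the constraint on the last impulse by a penalty with parameter $c$. We then construct a control and a dual function whose values agree to leading order.

{\it Step 1. Choice of the penalty.} Let
\[
c:=\begin{cases}
M/(b-M)&\text{if }b>M,\\
s^{-1/4}\Lambda^{-1/8}&\text{if }b=M,\\
s^{-1/2}\Lambda^{-1/4}&\text{if }b<M.
\end{cases}
\]
Take $\beta,W,\Phi,\mathcal E$ from Lemma \ref{WH}, and put $\ell=\ell(c)$ and $\mu=\sqrt s\,(1+\ell)$. In view of the asymptotics of $\ell$, the proposition follows from
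\begin{equation}\label{goal}
D(s)=\tfrac12\beta\ell P\sqrt s+o(\mu).
\end{equation}
For small $s$ we have $C^{-1}\le c\le s^{-1/2}$. So \eqref{WHbd} and \eqref{L1} give
\begin{equation}\label{sizes}
\sqrt s\,\mathcal E\le C\mu,\qquad|W|_2\le Cs^{-1/4},\qquad\|\T W\|^2\le Cc\sqrt s.
\end{equation}

Set
\[
\zeta_c:=p-\beta\chi p,\qquad Q:=\tfrac12\|\zeta_c\|^2+\frac{\beta^2b^2}{2c},\qquad f_s:=(S-I)\zeta_c.
\]
Then $c\chi\zeta_c=\beta\chi p$. By \eqref{L4},
\begin{equation}\label{fs}
f_s=-\beta e_s+O(s),\qquad-\beta\langle f_s,\chi p\rangle=-\beta^2P\sqrt{s/\pi}+o(\mu).
\end{equation}
We claim that
\begin{equation}\label{Q}
\|\zeta_c-\zeta\|^2=o(\mu),\qquad Q-\frac{M^2}{2c}=\frac{r^2}2+o(\mu).
\end{equation}
If $b>M$, then $\beta=M/b$ and both remainders vanish. If $b\le M$, then $\zeta=(1-\chi)p$, $\mu$ is comparable to $\sqrt{s\Lambda}$, and
\[
\|\zeta_c\|^2-r^2=\|\zeta_c-\zeta\|^2\le b^2c^{-2}=o(\mu).
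\]
The remaining term $(M^2-\beta^2b^2)/c$ is $O(c^{-2})$ for $b=M$ and $O(c^{-1})$ for $b<M$. It is $o(\mu)$ in both cases, which proves \eqref{Q}.

{\it Step 2. An admissible last impulse.} We construct
\begin{equation}\label{u}
u=-\beta\chi p+w,\qquad w=\T W+\alpha\chi p,
\end{equation}
such that
\begin{equation}\label{feas}
\alpha=o(\sqrt\mu),\qquad\|u\|\le M,\qquad(M^2-\|u\|^2)/c=o(\mu).
\end{equation}
Note that $\T W$ vanishes outside $\omega_k$. By $Sp=p+O(s)$, \eqref{L2}, \eqref{WHeq}, \eqref{sizes} and the $L^1$ bound in \eqref{L1},
\[
\langle p,\T W\rangle=\langle p,S\T W\rangle+O(s)=\langle p,\T(\Phi+\beta E)\rangle+O(s^{3/8})=o(\sqrt\mu).
\]
Let $\alpha_0=-\langle p,\T W\rangle/b^2$ and $w_0=\T W+\alpha_0\chi p$. Then $w_0\perp\chi p$ and $\|w_0\|^2\le Cc\sqrt s$.

If $b\le M$, take $\alpha=\alpha_0$, so that $\|u\|^2=\beta^2b^2+O(c\sqrt s)$. For $b<M$ this tends to $b^2<M^2$, and $1/c=o(\mu)$. For $b=M$ we have $c^2\sqrt s\to0$, so $M^2-\|u\|^2=(2b^2+o(1))/c$, and $c^{-2}=o(\mu)$. Thus \eqref{feas} holds in both cases.

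If $b>M$, take $u=w_0-b^{-1}(M^2-\|w_0\|^2)^{1/2}\chi p$. Then $\|u\|=M$, and $u$ has the form \eqref{u} with $\alpha=\alpha_0+O(\sqrt s)$.

{\it Step 3. The lower bound for $D(s)$.} Let
\[
\mathcal F(u):=\tfrac12\|p+Su\|^2+\frac1{2c}\|u\|^2.
\]
We have $p+Su=\zeta_c+(Sw-\beta e_s)$. Expand the squares, and use $c\chi\zeta_c=\beta\chi p$ and $\langle\zeta_c,e_s\rangle=\langle f_s,\chi p\rangle$. This gives the exact identity
\[
\mathcal F(u)=Q-\beta\langle f_s,\chi p\rangle+\langle f_s,w\rangle+\tfrac12\|Sw-\beta e_s\|^2+\frac1{2c}\|w\|^2.
\]
By \eqref{L3}, \eqref{sizes} and \eqref{fs},
\[
\langle f_s,w\rangle=-\beta P\sqrt s\,(E,W)+o(\mu).
\]
By \eqref{L2}, \eqref{WHeq} and \eqref{feas}, $Sw-\beta e_s=\T\Phi+o(\sqrt\mu)$. Hence \eqref{L1} and \eqref{sizes} yield
\[
\|Sw-\beta e_s\|^2+\frac1c\|w\|^2\le P\sqrt s\,\mathcal E+o(\mu).
\]
Adding these estimates and using \eqref{WHid}, we find
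\begin{align*}
\mathcal F(u)&\le Q-P\sqrt s\Big(\frac{\beta^2}{\sqrt\pi}+\beta(E,W)-\frac{\mathcal E}2\Big)+o(\mu)\\
&=Q-\tfrac12\beta\ell P\sqrt s+o(\mu).
\end{align*}
The impulses $u_1^*,\dots,u_{k-1}^*,u$ have norm at most $M$ and lead to the state $S(p+u)$. By \eqref{Q} and \eqref{feas},
\[
V_k(\tau_k+s,M)\le\mathcal F(u)-\frac{\|u\|^2}{2c}+O(s)\le\frac{r^2}2-\tfrac12\beta\ell P\sqrt s+o(\mu).
\]

{\it Step 4. The upper bound for $D(s)$.} Let $\psi=\T\Phi$ and $\varphi=\zeta_c+\psi$. By \eqref{L1}, \eqref{sizes} and \eqref{Q}, $\|\varphi\|\to r$ and $\|\varphi-\zeta\|_{L^1}=o(\sqrt\mu)$. Lemma \ref{lower} and Young's inequality give
\begin{equation}\label{Gd}
V_k(\tau_k+s,M)\ge\mathcal G(\varphi)-\frac{M^2}{2c}+o(\mu),
\end{equation}
where
\[
\mathcal G(\varphi):=\langle p,\varphi\rangle-\tfrac12\|\varphi\|^2-\frac c2\|\chi S\varphi\|^2.
\]
Write $\chi S\varphi=\chi\zeta_c+R$ with $R=\chi(f_s+S\psi)$. Since $p-\zeta_c=c\chi\zeta_c=\beta\chi p$, expansion gives
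\[
\mathcal G(\varphi)=Q-\beta\langle f_s,\chi p\rangle-\beta\langle e_s,\psi\rangle-\tfrac12\|\psi\|^2-\frac c2\|R\|^2.
\]
By \eqref{L2}, \eqref{fs} and \eqref{WHeq},
\[
R=-c^{-1}\T W+O\big(s^{5/8}(1+|\Phi|_2)\big).
\]
After multiplication by $\sqrt c\le s^{-1/4}$, the remainder is $O(s^{1/8}\sqrt\mu)$. Therefore
\[
\|\psi\|^2+c\|R\|^2\le P\sqrt s\,\mathcal E+o(\mu).
\]
Together with \eqref{L3}, \eqref{fs} and \eqref{WHid}, this gives
\begin{align*}
\mathcal G(\varphi)&\ge Q-P\sqrt s\Big(\frac{\beta^2}{\sqrt\pi}+\beta(E,\Phi)+\frac{\mathcal E}2\Big)+o(\mu)\\
&=Q-\tfrac12\beta\ell P\sqrt s+o(\mu).
\end{align*}
By \eqref{Gd} and \eqref{Q}, this matches the bound of Step 3 and proves \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{B}}

For small $\delta>0$, put $s=t^*(M-\delta)-\tau_k$. Then $s>0$, $s\to0$ as $\delta\downarrow0$, and $N^*(\tau_k+s)=M-\delta$. So \eqref{red} reads
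\begin{equation}\label{red2}
D(s)\sim\sigma\delta.
\end{equation}

{\it Step 1. Assertion (1).} The zero set of $p$ is null, so $\chi$ is not a.e. constant on some nodal domain. By connectedness, $\chi$ is not a.e. constant on some open ball $B$ whose closure lies in that domain. For $a\in\mathbb R^n$, let
\[
\kappa(a):=\int_{B\cap(B-a)}|\chi(x+a)-\chi(x)|\,dx.
\]
By Fubini's theorem, $\kappa(a_0)>0$ for some $a_0$. Since $B$ is convex, $\kappa(a_0)\le i\,\kappa(a_0/i)$ for every integer $i\ge1$. Take $i=\lceil|a_0|/\sqrt s\,\rceil$ and $a=a_0/i$. Then $|a|\le\sqrt s$ and $\kappa(a)\ge C^{-1}\sqrt s$.

On $B$ we have $\beta_*\chi=1-\zeta/p$, and $1/p$ is Lipschitz there. The integrand defining $\kappa$ equals its own square. Extending $\zeta$ by zero, we obtain
\begin{equation}\label{shift}
C^{-1}\sqrt s\le\kappa(a)\le C\|\zeta(\cdot+a)-\zeta\|_{L^2(\mathbb R^n)}^2+Cs.
\end{equation}
Split $\zeta$ into $\zeta-S\zeta$ and $S\zeta$. The spectral theorem and the inequality $(1-e^{-x})^2+xe^{-2x}\le2(1-e^{-2x})$, $x\ge0$, give
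\[
\|\zeta(\cdot+a)-\zeta\|_{L^2(\mathbb R^n)}^2\le C\big(\|\zeta-S\zeta\|^2+s\|\nabla S\zeta\|^2\big)\le C\big(r^2-\|S\zeta\|^2\big).
\]
The right side is at most $CD(s)$, since $S\zeta\in\mathcal A_k(\tau_k+s,M)$. Thus $D(s)\ge C^{-1}\sqrt s$ for small $s$, and \eqref{red2} gives $s=O(\delta^2)$.

Estimate \eqref{shift} also shows that $\zeta\notin H_0^1(\Omega)$, for otherwise its right side would be $O(s)$. The states $z_k(\tau_k+s,M-\delta)$ converge to $\zeta$ in $L^2$, so the norms of their gradients tend to infinity. By \eqref{der}, $(t^*)'(M-\delta)\to0$. Since $t^*$ is constant on $[M,\Ms]$, it is $C^1$ near $M$.

{\it Step 2. Assertion (2).} Combine \eqref{red2} with Proposition \ref{drop} and solve for $s$. When $b\le M$, use that $\ln(1/s)\sim2\ln(1/\delta)$.

{\it Step 3. Assertion (3).} Now $p=0$ on $\Gamma$. By \eqref{red2}, it suffices to show that $D(s)\le Cs$.

Let $b>M$. Then $\zeta$ and $\chi\zeta\ne0$ belong to $H_0^1(\Omega)$. By the spectral theorem, $\langle(S-I)\zeta,\chi\zeta\rangle$ and $\|(S-I)\zeta\|^2$ are $O(s)$. So \eqref{norm} gives $\|\chi S\zeta\|\le\|\chi\zeta\|+Cs$. Since $\langle p,\zeta\rangle-M\|\chi\zeta\|=r^2$, Lemma \ref{lower} with $\varphi=\zeta$ gives $D(s)\le Cs$.

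Let $b\le M$, so that $\zeta=(1-\chi)p$. Put $\rho=s^{1/3}$. Let $\varphi$ equal $0$ on $\{-\rho<d\le0\}$ and $\zeta$ elsewhere. Since $|p|\le C|d|$ in $U$,
\[
\|\varphi-\zeta\|^2\le Cs,\qquad\langle p,\varphi\rangle=\|\varphi\|^2\ge r^2-Cs.
\]
The weight $g=\min\{\rho,\max\{\rho+d,0\}\}$ satisfies $|\nabla g|\le1$. It equals $\rho$ on $\omega_k$ and vanishes where $\varphi\ne0$. The weighted energy estimate for the heat equation (Davies' method \cite{D}) gives
\[
\|e^{\lambda g}S\varphi\|\le e^{\lambda^2s}\|e^{\lambda g}\varphi\|\qquad(\lambda>0).
\]
With $\lambda=\rho/(2s)$ we get $\|\chi S\varphi\|\le re^{-\rho^2/(4s)}=O(s)$. Lemma \ref{lower} again gives $D(s)\le Cs$. \qed

\begin{remark}\label{occur}
(i) If $n\ge2$, (H) holds and $\Gamma$ is nowhere real analytic, then $P>0$. Indeed, suppose that $p=0$ on $\Gamma$. Since $p$ is analytic and nonzero, some derivative of $p$, possibly of order zero, vanishes on $\Gamma$ and has nonzero gradient at a point of $\Gamma$. Near that point $\Gamma$ is an analytic hypersurface.

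(ii) Let $\Omega\subset\mathbb R^2$ be a convex $C^2$ domain that contains $0$ and has a nowhere analytic boundary. Let $\omega_k=\lambda\Omega$ with $0<\lambda<1$. Then (H) holds and $P>0$ for every $\lambda$. By Proposition \ref{regimes} and the intermediate value theorem, each of the three cases of \eqref{law} occurs for some $\lambda$.
\end{remark}

\section{Density of the plateaus for frequent impulses}

Here $\tau_j=jh$ and $\chi_j=\chi$. For $T>0$ and $m\ge0$, let $z_0(T,m)$ be the element of least norm in
\[
\Big\{S(T)y_0+m\int_0^TS(T-t)\chi v(t)\,dt:\ \|v(t)\|\le1\text{ a.e.}\Big\}.
\]
Set $V_0=\frac12\|z_0\|^2$ and $\Sigma_0(T,\varphi)=\int_0^T\|\chi S(t)\varphi\|\,dt$. Define $J_0$ from $\Sigma_0$ as in Section 2.

\begin{lemma}\label{cont}
The equation $V_0(T,N_0(T))=r^2/2$ defines a $C^1$ bijection $N_0:(0,\gamma]\to[0,\infty)$ with inverse $t_0$. For $m=N_0(T)$, the optimal final state is $z^m=z_0(T,m)$, and
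\begin{equation}\label{N0}
N_0'(T)=-\frac{\|\nabla z^m\|^2+m\|\chi z^m\|}{\Sigma_0(T,z^m)}<0.
\end{equation}
The function $\theta$ is continuous, takes values in $[0,1)$, and is positive for small $m>0$.
\end{lemma}

\begin{proof}
The proof of Lemma \ref{dual} shows that its part (i) holds for $J_0$, that $z_0$ is continuous in $L^2$, and that $\partial_mV_0=-\Sigma_0(T,z_0)$. With $z=z_0(T,m)$ and $z'=z_0(T',m)$, part (i) gives
\begin{align*}
J_0(T',m;z)-J_0(T,m;z)&\le V_0(T',m)-V_0(T,m)\\
&\le J_0(T',m;z')-J_0(T,m;z').
\end{align*}
The derivative $\partial_TJ_0=\langle\Delta S(T)y_0,\varphi\rangle-m\|\chi S(T)\varphi\|$ is jointly continuous. Hence $V_0$ is $C^1$.

Take an admissible trajectory $y$ with $y(T)=z$. Continue it after $T$ with a constant control $v$ such that $\|v\|\le m$ and $\langle\chi v,z\rangle=-m\|\chi z\|$. Then $y\in C((0,\infty);H_0^1)$, and along the whole trajectory
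\[
\frac d{dt}\tfrac12\|y\|^2=-\|\nabla y\|^2+\langle\chi v,y\rangle\ge-\|\nabla y\|^2-m\|\chi y\|.
\]
We have $V_0(t,m)\le\frac12\|y(t)\|^2$, with equality at $t=T$. The right difference quotients give ``$\le$'' and the left ones give ``$\ge$'' in
\begin{equation}\label{ham}
\partial_TV_0(T,m)=-\|\nabla z\|^2-m\|\chi z\|.
\end{equation}
As in Lemma \ref{branch}, $N_0$ is well defined and $C^1$, $N_0(\gamma)=0$, and \eqref{N0} holds. Also $N_0(T)\ge(\|S(T)y_0\|-r)/T\to\infty$ as $T\downarrow0$. So $N_0$ is a bijection with inverse $t_0$, and $z_0(t_0(m),m)$ is the only point of the target reachable at time $t_0(m)$.

By \eqref{ham}, the denominator of $\theta$ is continuous, and $\|\nabla z^m\|^2\ge\lambda_1r^2$. Finally, $z^m\to S(\gamma)y_0$ as $m\to0$, and $\chi S(\gamma)y_0\ne0$ by \eqref{UC}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
{\it Step 1. Convergence of the final states.} Let $h\to0$, $kh\to T\in(0,\gamma)$ and $m_h\to m$. We claim that, for both $i=k-1$ and $i=k$,
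\begin{equation}\label{conv}
z_i(kh,hm_h)\to z:=z_0(T,m),\qquad h\Sigma_i\big(kh,z_i(kh,hm_h)\big)\to\Sigma_0(T,z).
\end{equation}
Write $z=S(T)y_0+m\int_0^TS(T-t)\chi v\,dt$ with $\|v(t)\|\le1$, and extend $v$ by zero. The impulses $u_j=m_h\chi\int_{(j-1)h}^{jh}v\,dt$ have norm at most $hm_h$. By dominated convergence, $Y_i(kh;u)\to z$. Convergence of Riemann sums gives $h\Sigma_i(kh,z)\to\Sigma_0(T,z)$, so $J_i(kh,hm_h;z)\to\frac12\|z\|^2$. Now \eqref{gap} gives the first limit in \eqref{conv}. The second follows because $h\Sigma_i(kh,\cdot)$ is Lipschitz with constant at most $kh$.

{\it Step 2. The length of one plateau.} Apply \eqref{conv} with $m=N_0(T)\pm\varepsilon$. Since $V_0(T,\cdot)$ is strictly decreasing where it is positive,
\begin{equation}\label{ends}
\Mi/h\to N_0(T),\qquad\Ms/h\to N_0(T).
\end{equation}
We have $J_{k-1}(kh,M;\varphi)=J_k(kh,M;\varphi)+M\|\chi\varphi\|$. Lemma \ref{dual}(i) therefore gives
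\[
M\|\chi z_k(kh,M)\|\le V_{k-1}(kh,M)-V_k(kh,M)\le M\|\chi z_{k-1}(kh,M)\|.
\]
Take $M=\Ms$. Since $V_{k-1}(kh,\Ms)=r^2/2=V_k(kh,\Mi)$, the middle term equals
\[
(\Ms-\Mi)\,\Sigma_k\big(kh,z_k(kh,M')\big)
\]
for some $M'\in[\Mi,\Ms]$. By \eqref{conv}, \eqref{ends} and \eqref{N0}, with $m=N_0(T)$,
\begin{equation}\label{length}
\frac{\Ms-\Mi}{h^2}\to\frac{m\|\chi z^m\|}{\Sigma_0(T,z^m)}=\theta(N_0(T))\,|N_0'(T)|.
\end{equation}
The limits \eqref{ends} and \eqref{length} hold along every such sequence and are continuous in $T$. Hence they are uniform for $kh$ in compact subsets of $(0,\gamma)$.

{\it Step 3. Summation.} Let $m_1>0$, and let $\varepsilon>0$ be small. By \eqref{ends} and the ordering of the plateaus, the following holds for small $h$. The $k$-th interval of $\Pi_h$ lies in $[m_1,m_2]$ if $kh\in[t_0(m_2)+\varepsilon,\,t_0(m_1)-\varepsilon]$. It misses $[m_1,m_2]$ if $kh\notin[t_0(m_2)-\varepsilon,\,t_0(m_1)+\varepsilon]$. Sum the lengths using \eqref{length}, and let first $h$ and then $\varepsilon$ tend to zero. This gives
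\[
\big|\Pi_h\cap[m_1,m_2]\big|\to\int_{t_0(m_2)}^{t_0(m_1)}\theta(N_0(T))\,|N_0'(T)|\,dT=\int_{m_1}^{m_2}\theta\,dm.
\]
Letting $m_1\downarrow0$ covers the case $m_1=0$, and \eqref{dens} is proved.

By \eqref{ends} and monotonicity, $t_h(m)\to t_0(m)$ for $m>0$, while $t_h(0)=t_0(0)=\gamma$. The functions are monotone and the limit is continuous, so the convergence is locally uniform. Finally, $t_h'=0$ a.e. on $\Pi_h$, and $t_0'$ is continuous and negative. By \eqref{dens},
\[
\liminf_{h\to0}\int_0^{m_2}|t_h'-t_0'|\,dm\ge\lim_{h\to0}\int_{\Pi_h\cap[0,m_2]}|t_0'|\,dm=\int_0^{m_2}\theta\,|t_0'|\,dm>0.\qedhere
\]
\end{proof}

\begin{remark}
If $\omega=\Omega$, then $\theta(m)>0$ for every $m>0$. For general $\omega$ we have proved positivity only for small $m$. Formula \eqref{dens} does not depend on it.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{WH}]
{\it Step 1. The function $\ell$.} Put $\lambda=\ln(1+c)$. The logarithm in \eqref{ell} is positive and at most $\min\{2\xi^2,\lambda\}$. Substitute $\xi=\sqrt\lambda\,x$. As $c\to\infty$, the logarithm divided by $\lambda$ tends to $\min\{2x^2,1\}$. Since $\int_0^\infty\min\{2x^2,1\}x^{-2}dx=2\sqrt2$, we get
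\begin{equation}\label{ellbd}
0<\ell(c)\le\frac{2\sqrt2}\pi\sqrt{\ln(1+c)},
\end{equation}
and dominated convergence gives the stated asymptotics.

{\it Step 2. Factorization.} We use the convention $\widehat F(\xi)=\int e^{-ix\xi}F(x)\,dx$. Let $L$ be the real even Schwartz function with $\widehat L(\xi)=\ln(1+ce^{-2\xi^2})$. Put $L_+=\one L$ and $L_-=L-L_+$. Then $\int L_\pm=\frac12\ln(1+c)$ and $\operatorname{Re}\widehat{L_+}=\widehat L/2\ge0$. From $|x|=\frac1\pi\int_{\mathbb R}(1-\cos x\xi)\,\xi^{-2}d\xi$ we obtain
\[
\int_0^\infty xL(x)\,dx=\frac1{2\pi}\int_{\mathbb R}\frac{\widehat L(0)-\widehat L(\xi)}{\xi^2}\,d\xi=\ell(c).
\]

Let $\exp_*$ be the exponential in the convolution Banach algebra of signed measures $\nu$ with $\int(1+|x|)\,d|\nu|<\infty$. Taking Fourier transforms shows that $I+cG^2$ is convolution with $\exp_*(L_-)*\exp_*(L_+)$. The measure $\nu:=\exp_*(-L_+)$ is supported in $[0,\infty)$, and $\widehat\nu=e^{-\widehat{L_+}}$. Hence
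\begin{equation}\label{nu}
|\widehat\nu|\le1,\qquad\nu(\mathbb R)=(1+c)^{-1/2},\qquad\int x\,d\nu=-(1+c)^{-1/2}\ell(c).
\end{equation}
Define
\[
v:=c(1+c)^{-1/2}\,\nu*\one,\qquad W:=\beta\one-v,\qquad\Phi:=GW-\beta E=\beta\one-Gv.
\]
Then $W=0$ for $x<0$, and $W(x)=c(1+c)^{-1/2}\nu((x,\infty))$ for a.e. $x>0$. So $W,\Phi\in L^1\cap L^\infty$, and by \eqref{nu},
\begin{equation}\label{Wint}
\int_0^\infty W\,dx=-\beta\ell(c).
\end{equation}
The measure $\exp_*(L_-)$ is supported in $(-\infty,0]$ and has total mass $(1+c)^{1/2}$. Therefore
\[
(I+cG^2)v=c(1+c)^{-1/2}\exp_*(L_-)*\one=c\quad\text{on }(0,\infty).
\]
On this half-line, $G\Phi-\beta E=\beta-G^2v=(v-\beta)/c=-W/c$. This proves \eqref{WHeq}.

{\it Step 3. The identities.} Pair the second equation of \eqref{WHeq} with $W$ and use the first. This gives
\[
\beta(E,W-\Phi)=\mathcal E.
\]
For $F\in L^1(\mathbb R)$ we have $\int_{\mathbb R}EF=\int_0^\infty(GF-F)$. By \eqref{WHeq}, \eqref{Eint} and \eqref{Wint},
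\[
(E,W+\Phi)=\int_0^\infty\big(2\beta E-(1+c^{-1})W\big)\,dx=\ell(c)-\frac{2\beta}{\sqrt\pi}.
\]
These two relations are equivalent to \eqref{WHid}.

{\it Step 4. The bounds.} By \eqref{WHid}, $\mathcal E\le\ell(c)+2|E|_2\sqrt{\mathcal E}$, which gives the first bound in \eqref{WHbd}. In the sense of distributions, $W'=\beta\delta_0-c(1+c)^{-1/2}\nu$. So $|\xi\,\widehat W(\xi)|\le1+\sqrt c$ by \eqref{nu}, and we use this for $|\xi|\ge1$. For $|\xi|\le1$ we use $|\widehat W|\le e\,|\widehat{GW}|$ and $|GW|_2\le|\Phi|_2+|E|_2$. Plancherel's theorem and \eqref{ellbd} give
\[
|W|_2^2\le C(1+c+\ell(c))\le C(1+c).\qedhere
\]
\end{proof}

\end{document}
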